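# The Price of a General Loss in Online Learning from Reversible Markov Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized online algorithm in a reproducing kernel Hilbert space when the samples form a reversible Markov chain with relaxation time $\tau$. For the least square loss, and for every loss with a quasisymmetric derivative, the error bound for independent samples holds with the variance multiplied by $\tau$. For a general loss it holds with one more factor, the square root of the condition number. We show that the exponent of this factor is sharp for the squared hinge loss, however a constant step size is tuned.

**Keywords and Phrases:** Online learning algorithm, reproducing kernel Hilbert space, reversible Markov chain, condition number, squared hinge loss

**AMS Subject Classification Numbers:** 68T05, 62L20, 60J10.

## 1 Introduction

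This paper concerns the influence of the loss function on the speed of online learning. We first fix the notation, which follows Ying [14]. Let $X$ be a compact metric space, $Y\subset\mathbb R$ a bounded set and $\rho$ a probability measure on $Z:=X\times Y$. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x:=K(x,\cdot)$ and $\kappa^2:=\sup_xK(x,x)$. For a convex loss $V$ and $\lambda>0$, the *regularization function* is
$$f_\lambda:=\arg\min_{f\in\mathcal H_K}\Big\{\int_ZV(y,f(x))\,d\rho+\frac\lambda2\|f\|_K^2\Big\}.$$
Given samples $z_t=(x_t,y_t)$, the online algorithm approximates it by
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(V'(y_t,f_t(x_t))K_{x_t}+\lambda f_t\big),\tag{1.1}$$
where $V'$ is the derivative in the second variable.

For the least square loss, the error $f_t-f_\lambda$ obeys a linear recursion whose coefficient at time $t$ is a function of $z_t$ alone. Ying observes that for other losses this coefficient involves all the earlier samples, and he gets around the difficulty by a summation by parts. We ask whether this dependence on the past can really slow the algorithm down.

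For independent samples the standard error bounds do not distinguish between smooth convex losses [8]. We therefore consider a stationary reversible Markov chain with relaxation time $\tau$. One expects $T$ such samples to be worth about $T/\tau$ independent ones. We shall see that the shape of the loss decides whether this is so for the *regularized sample error* $\|f_{T+1}-f_\lambda\|_K$.

## 2 The error recursion and main results

We use the class of losses of [14], together with a subclass.

**Definition 1.** A loss $V:Y\times\mathbb R\to\mathbb R_+$ is *admissible* if it is convex and differentiable in the second variable, $V(y,0)$ and $V'(y,0)$ are bounded, and $V'(y,\cdot)$ is locally Lipschitz uniformly in $y$. It is *$H$-balanced*, where $H\ge1$, if moreover
$$|V'(y,a+u)-V'(y,a)|\le H\,|V'(y,a-u)-V'(y,a)|\qquad\text{for all }y\in Y,\ a,u\in\mathbb R.$$

Here are some admissible losses.

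1. The least square loss $\frac12(y-a)^2$ is $1$-balanced.
2. The loss $|y-a|^p$ with $p\ge2$ is balanced, since both increments are comparable to $|u|(|y-a|+|u|)^{p-2}$.
3. The squared hinge loss $\frac12(1-ya)_+^2$ is not balanced.

Let $|V'|_0:=\sup_y|V'(y,0)|$. Let $M(\lambda)$ be the Lipschitz constant of $V'(y,\cdot)$, uniformly in $y$, on $|a|\le\kappa\max\{\|f_\lambda\|_K,\kappa|V'|_0/\lambda\}$. Put
$$\mu:=\kappa^2M(\lambda)+\lambda,\qquad\chi:=\mu/\lambda .$$
We call $\chi$ the *condition number*, and we assume throughout that $0<\eta_t\le1/\mu$.

The function $\xi(z):=V'(y,f_\lambda(x))K_x+\lambda f_\lambda$ has mean zero under $\rho$. We write $\sigma^2:=\int\|\xi\|_K^2\,d\rho$. The error $\mathcal R_t:=f_t-f_\lambda$ satisfies
$$\mathcal R_{t+1}=(I-\eta_t\mathcal A_t)\mathcal R_t-\eta_t\xi(z_t),\qquad\mathcal A_t:=\lambda I+a_tK_{x_t}\otimes K_{x_t},\tag{2.1}$$
where $a_t$ is the difference quotient of $V'(y_t,\cdot)$ between $f_\lambda(x_t)$ and $f_t(x_t)$, or zero if these points coincide. By [14, Lemma 2], $\|f_t\|_K\le\kappa|V'|_0/\lambda$ for every sequence of samples. Hence
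$$\lambda I\le\mathcal A_t\le\mu I.\tag{2.2}$$

**Definition 2.** A *Markov sample with relaxation time $\tau$* is a stationary Markov chain $(z_t)$ with marginal $\rho$ whose transition operator $P$ has norm $1-1/\tau$ on the mean zero functions in $L^2_\rho$. It is *reversible* if $P=P^*$.

Our upper bounds do not need reversibility.

**Theorem 1.** *If $V$ is admissible and $(z_t)$ is a Markov sample with relaxation time $\tau$, then with $b=\sqrt\chi$,*
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le2\|f_\lambda\|_K^2\prod_{t=1}^T\Big(1-\frac{\lambda\eta_t}5\Big)+35\,b\,\tau\sigma^2\sum_{t=1}^T\eta_t^2\prod_{k=t+1}^T\Big(1-\frac{\lambda\eta_k}5\Big).\tag{2.3}$$

**Theorem 2.** *If in addition $V$ is $H$-balanced, then (2.3) holds with $b=H$.*

Neither theorem restricts the step sizes in terms of $\tau$. For a constant step $\eta$, and for $\eta_t=10/(\lambda t+10\mu)$, the right side of (2.3) is at most
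$$2e^{-\lambda\eta T/5}\|f_\lambda\|_K^2+\frac{175\,b\,\tau\sigma^2\eta}\lambda\qquad\text{and}\qquad\frac{200\chi^2\|f_\lambda\|_K^2}{T^2}+\frac{3500\,b\,\tau\sigma^2}{\lambda^2T},\tag{2.4}$$
respectively. For the second bound, note that the product over $t<k\le T$ is at most $(t+10\chi)^2/(T+10\chi)^2$.

Our main result shows that the gap between the two theorems is real.

**Theorem 3.** *Let $V$ be the squared hinge loss and $0<\varepsilon<1/4$. For every sufficiently small $\lambda$ there are a finite set $X$, a kernel $K$ and a measure $\rho$ with*
$$1\le\kappa\le C_\varepsilon,\qquad\dim\mathcal H_K\le\chi^\varepsilon,\qquad\sigma\le5\lambda\|f_\lambda\|_K,\qquad yf_\lambda(x)\le1\ \text{ almost surely},$$
*and with the following property. For every sufficiently large $\tau$ there is a reversible Markov sample with relaxation time $\tau$ such that, for every constant step size $\eta\le1/\mu$:*

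*(i) if $64\lambda\eta\tau\sqrt\chi>1$, then $\lim_{T\to\infty}\mathbb E\|f_{T+1}-f_\lambda\|_K\ge\chi^{-\varepsilon}\|f_\lambda\|_K>0$;*

*(ii) otherwise, $\|f_{T+1}-f_\lambda\|_K\ge\frac12\|f_\lambda\|_K$ for all $T\le\tau\sqrt\chi$.*

Theorems 1 and 2 are proved in Section 3. Theorem 3 is proved in Sections 4 and 5.

Comparing (i) with (2.4) at $\eta=1/(\lambda\tau\sqrt\chi)$ shows that $\sqrt\chi$ in Theorem 1 cannot be replaced by any smaller power of $\chi$.

Since $yf_\lambda(x)\le1$, the least square loss on the same data has the same $f_\lambda$, the same $\mu$ and the same noise sequence $\xi(z_t)$. The two recursions (2.1) differ only in the operators $\mathcal A_t$. This gives the following answer to our question.

**Corollary 1.** *Take the data of Theorem 3 with $\tau\ge\chi$ and $\chi^{\varepsilon}\ge2$. For a given loss, consider the least $T_0$ such that some constant step size $\eta\le1/\mu$ gives $\mathbb E\|f_{T+1}-f_\lambda\|_K<\chi^{-\varepsilon}\|f_\lambda\|_K$ for all $T\ge T_0$. Call it $T_{\rm ls}$ for the least square loss and $T_{\rm sh}$ for the squared hinge loss. Then, with an absolute constant $C$,*
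$$T_{\rm ls}\le C\tau\chi^{2\varepsilon}\log\chi,\qquad\tau\chi^{1/2}\le T_{\rm sh}\le C\tau\chi^{1/2+2\varepsilon}\log\chi.$$

*Proof.* The lower bound follows from (i) and (ii). For the upper bounds take $\eta=10^{-4}\chi^{-2\varepsilon}/(b\tau\lambda)\le1/\mu$ in (2.4), with $b=1$ and $b=\sqrt\chi$ respectively. The second term is then less than $\frac12\chi^{-2\varepsilon}\|f_\lambda\|_K^2$. So is the first, once $T\ge Cb\tau\chi^{2\varepsilon}\log\chi$. □

The linear recursion with coefficients $A(z_t)$ was analyzed by Smale and Yao [11] for independent samples. Smale and Zhou [12] studied online kernel regression with Markov sampling.

The closest earlier result is due to Even [3, Corollary 1]. For smooth strongly convex sample functions and a tuned constant step size, he obtains the noise term $\tilde O(\chi\,\tau_{\rm mix}\sup\|\xi\|^2/(\lambda^2T))$, where $\tau_{\rm mix}$ is the mixing time. His lower bound [3, Proposition 1], like those of [7] for least squares, shows that the mixing factor is needed. It does not address the factor $\chi$. For reversible chains $\tau=O(\tau_{\rm mix})$. In our setting Theorem 1 therefore lowers $\chi$ to $\sqrt\chi$, Theorem 2 removes it for balanced losses, and Theorem 3 shows that the exponent $1/2$ is sharp in general.

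Other bounds, such as [3, Theorem 2], [5] and [13], require steps so small that the iterate hardly moves during one mixing time. They become effective only when $T$ is at least of order $\chi\tau_{\rm mix}$. The conditional means used in Section 3 are a standard tool for linear recursions driven by a Markov chain [4, 5].

Our lower bound concerns constant step sizes and leaves a factor $\chi^{o(1)}$ open. We do not claim that balance is necessary for the conclusion of Theorem 2.

## 3 General Upper Bounds

In this section $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2_\rho(Z;\mathcal H_K)$, and $\operatorname{Var}m:=\|m-\int m\,d\rho\|^2$. Define
$$m_t(z_t):=\mathbb E(\mathcal R_t\mid z_t),\qquad g_t(z_t):=\mathbb E(\mathcal A_t\mathcal R_t\mid z_t),\qquad D_t:=\mathbb E\langle\mathcal R_t,\mathcal A_t\mathcal R_t\rangle_K.$$
If $\mathcal A_t$ is a function of $z_t$, then $\langle m_t,g_t\rangle\ge0$. In general this quantity can be negative, and the next lemma shows that it is enough to bound it from below.

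**Lemma 1.** *If $b\ge1$ and $-\langle m_t,g_t\rangle\le2bD_t$ for all $t$, then (2.3) holds.*

*Proof.* By (2.2) and $\eta_t\mu\le1$,
$$\eta_t^2\|g_t+\xi\|^2\le\eta_t^2\,\mathbb E\|\mathcal A_t\mathcal R_t+\xi(z_t)\|_K^2\le\tfrac54\eta_tD_t+5\eta_t^2\sigma^2 .$$
Since $\xi$ has mean zero,
$$|\mathbb E\langle\mathcal R_t,\xi(z_t)\rangle_K|=|\langle m_t,\xi\rangle|\le\sigma\sqrt{\operatorname{Var}m_t}.$$
Thus (2.1) gives
$$\mathbb E\|\mathcal R_{t+1}\|_K^2\le\mathbb E\|\mathcal R_t\|_K^2-\tfrac34\eta_tD_t+2\eta_t\sigma\sqrt{\operatorname{Var}m_t}+5\eta_t^2\sigma^2.\tag{3.1}$$

By the Markov property, $m_{t+1}=P^*\big(m_t-\eta_t(g_t+\xi)\big)$. The operator $P^*$ preserves means and multiplies variances by at most $(1-1/\tau)^2\le(1+1/\tau)^{-1}$. Therefore
$$\|m_{t+1}\|^2+\frac{\operatorname{Var}m_{t+1}}\tau\le\|m_t\|^2+(4b+\tfrac54)\eta_tD_t+2\eta_t\sigma\sqrt{\operatorname{Var}m_t}+5\eta_t^2\sigma^2.\tag{3.2}$$

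Put
$$c:=\frac1{12b},\qquad L_t:=\mathbb E\|\mathcal R_t\|_K^2+c\|m_t\|^2,\qquad W_t:=L_t+\frac c\tau\operatorname{Var}m_t.$$
We add $c$ times (3.2) to (3.1) and use
$$2(1+c)\eta_t\sigma\sqrt{\operatorname{Var}m_t}\le\frac c{2\tau}\operatorname{Var}m_t+\frac{2(1+c)^2}c\tau\eta_t^2\sigma^2.$$
The result is
$$W_{t+1}\le L_t-\tfrac14\eta_tD_t+\frac c{2\tau}\operatorname{Var}m_t+35b\tau\sigma^2\eta_t^2.$$
As $D_t\ge\lambda\mathbb E\|\mathcal R_t\|_K^2\ge\frac{12}{13}\lambda L_t$, we get
$$W_{t+1}\le(1-\lambda\eta_t/5)W_t+35b\tau\sigma^2\eta_t^2.$$
Iterating from $W_1=(1+c)\|f_\lambda\|_K^2$ proves (2.3). □

**Proof of Theorem 1.** By (2.2), $\|m_t\|^2\le D_t/\lambda$ and $\|g_t\|^2\le\mu D_t$. Hence $|\langle m_t,g_t\rangle|\le\sqrt\chi\,D_t$, and Lemma 1 applies. □

**Proof of Theorem 2.** Put
$$u:=\mathcal R_t(x_t),\qquad\psi(v):=V'(y_t,f_\lambda(x_t)+v)-V'(y_t,f_\lambda(x_t)).$$
Let $u'$ be a conditionally independent copy of $u$ given $z_t$. Then
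$$\langle m_t,g_t\rangle=\mathbb E[u'\psi(u)]+\lambda\|m_t\|^2,\qquad\mathbb E[u\psi(u)]\le D_t.$$
The function $\psi$ is nondecreasing and vanishes at $0$. If $|u'|\le|u|$, then $|u'\psi(u)|\le u\psi(u)$. Otherwise
$$|\psi(u)|\le\max\{|\psi(u')|,|\psi(-u')|\}\le H|\psi(u')|.$$
In both cases $|u'\psi(u)|\le u\psi(u)+Hu'\psi(u')$. So $-\langle m_t,g_t\rangle\le(1+H)D_t\le2HD_t$, and Lemma 1 applies. □

## 4 Reversible Systems of Moving Walls

We first describe the idea of the lower bound. For the squared hinge loss, a sample with $yf_\lambda(x)=1$ acts on the error as a one-sided wall. A push of depth $\delta$ lowers the squared norm of the error only by order $\delta^2$. Gently moving walls can therefore keep the error correlated with a noise of mean zero, and the noise then makes the error grow. This is a ratchet in the sense of statistical physics [9], and the motion resembles Moreau's sweeping process [6].

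The obstacle is that Hilbert space valued functions of a reversible chain move at most diffusively [1]. Steps of size $\delta$ need time $\delta^{-2}$ to cover unit distance, whereas we need time close to $\delta^{-1}$.

We use the fact that the inner product of a fixed vector with a random walk on the $n$-cube decays in about $n$ steps of relative size $1/n$. Such inner products serve as cushions that spread one jump of a wall over many small ones. The jumps of the cushions are then cushioned in turn. Each level divides both the step and the spectral gap by about $n$, but adds only $2n$ dimensions.

From now on $j$ is fixed and $n\to\infty$. The constants $C$ and $c$, and those implied by $\asymp$, may depend on $j$. We put
$$\ell:=\lceil\log n\rceil,\qquad N:=\ell^6,\qquad a_-:=\max\{-a,0\}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

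**Definition 3.** A *system* consists of the following data:

- a reversible transition matrix $Q$ on a finite set $S$, with $Q(s,s)\ge1/2$ and stationary law $\pi$;
- a box $B=\prod_{i\le d}[-b_i,b_i]\subset\mathbb R^d$;
- for each $s\in S$, a finite list $\mathcal G_s$ of affine functions on $\mathbb R^d$, called *walls*.

The functions $b_i\pm r_i$ are called *faces*. We put $g_s:=\min_{g\in\mathcal G_s}g$ and $v_s:=(g_s)_-$. The set of states reachable from $s$ in at most two transitions is denoted by $\mathcal N(s)$.

**Definition 4.** A *$(\Delta,\iota)$-motion along $s_0,\dots,s_m$* is an absolutely continuous curve $r(t)$ on consecutive closed intervals $I_0,\dots,I_m$, called *stages*, such that on each $I_k$:

(M1) $v_{s_k}(r)\le\Delta$ and $\operatorname{dist}(r,B)\le\Delta$.

(M2) There is a function $e$ with $\int_{I_k}|e|\le\iota$ such that $\dot r-e$ is almost everywhere a nonnegative combination of gradients of *acting* functions. These are the faces with value at most $0$ at $r(t)$, and the walls of states in $\mathcal N(s_k)$ with value at most $\Delta$ at $r(t)$.

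**Proposition 1.** *For each $j\ge0$ and all large $n$ there are a system with $d=1+2jn$, numbers*
$$\Delta\asymp n^{-j},\qquad\delta\asymp n^{-j-1},\qquad\iota=n^{-2}(nN^3)^{-j},$$
*a function $h:S\to\mathbb R$ and points $r^0(s)\in B$ with the following properties.*

*(a) All states have the same number of walls. This number, the diameter of $B$, and $|g(0)|$ and $|\nabla g|$ for all walls are at most $C$. Moreover $b_i\ge\Delta/n$ for all $i$, and $Q$ has spectral gap $\gamma\ge n^{-j-2-o(1)}$.*

*(b) Under $\pi$, $h$ is uniform on $\{i/(2n):|i|\le n\}$. A stationary transition changes $h$ with probability at most $n^{-j}$. For $r\in B$,*
$$|r_1-h(s)|\le\tfrac18+v_s(r)+C/n.$$
*Also $v_s(r^0(s))=0$, and $v_{s'}(r^0(s))\le\delta$ whenever $Q(s,s')>0$.*

*(c) For each fixed $A$, the stationary trajectory $(s_k)_{k\le n^A}$ has the following property w.o.p. For every $(\Delta,\iota)$-motion along an initial segment of it that starts at $r^0(s_0)$, every $t\in I_k$ and all $s,s'\in\mathcal N(s_k)$:*

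*(S1) some $p\in B$ satisfies $|p-r(t)|\le C\Delta$ and $g_s(p)\ge\Delta$;*

*(S2) $|v_s(p)-v_{s'}(p)|\le\delta$ for all $p\in B$ with $|p-r(t)|\le\Delta$.*

Property (S1) gives an error bound by the usual argument for a Slater point [10]. If $|x-r(t)|\le\Delta$ and $0\le\theta\le\Delta$, then
$$\operatorname{dist}\big(x,B\cap\{g_s\ge\theta\}\big)\le C\big(\operatorname{dist}(x,B)+v_s(x)+\theta\big).\tag{4.1}$$
Indeed, let $\bar x$ be the projection of $x$ on $B$ and put $v:=v_s(\bar x)$. Move from $\bar x$ towards the point of (S1) by the fraction $(v+\theta)/(v+\Delta)$ of the distance. By concavity, $g_s\ge\theta$ at the resulting point.

**Proof of Proposition 1.** For $j=0$, let $S=\{-n,\dots,n\}$ and let $Q$ move to each neighbour with probability $1/4$. Take $B=[-1,1]$, $h(s)=r^0(s)=s/(2n)$, the two walls $\frac18\pm(r-h(s))$, $\Delta=1/8$ and $\delta=2/n$. Then $\gamma\asymp n^{-2}$, (S1) holds with $p=h(s)$, and the other properties are immediate.

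Now suppose that the system of level $j$ is given. Objects of level $j+1$ will carry a prime.

*Step 1: the construction.* Let $0<c_0\le1/8$ be a constant to be fixed in Step 6, and put
$$\alpha:=10\delta,\qquad\beta:=c_0\alpha,\qquad\Delta':=\beta/10,\qquad\delta':=8\alpha/n,\qquad\iota':=\iota/(nN^3).$$
Note that $\iota=o(\alpha)$ and $\alpha=o(\Delta)$.

A new state is $\mathbf s=(s^+,s^-,q,w^+,w^-)$. Here $Q(s^+,s^-)>0$, the vectors $w^\pm$ lie in $\{\pm n^{-1/2}\}^n$, and the *counter* $q$ is a vertex of the path $-N,\dots,-1,1,\dots,N$. The transitions are as follows.

- With probability $1/4$, a uniformly chosen coordinate of $w^{\operatorname{sgn}q}$ receives a fresh random sign.
- With probability $1/(8n)$ for each neighbouring vertex, the counter moves there. If it crosses the edge $\{N-1,N\}$, in either direction, then $s^-$ is redrawn from $Q(s^+,\cdot)$. If it crosses $\{-N,-N+1\}$, then $s^+$ is redrawn from $Q(s^-,\cdot)$.
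- Otherwise nothing changes.

This chain is reversible with respect to the product of $\pi(s^+)Q(s^+,s^-)$ and the uniform law of $(q,w^+,w^-)$.

Let $U:=[-\alpha/\sqrt n,\alpha/\sqrt n]^n$ and $B':=B\times U\times U$. For a point $r'=(r,u^+,u^-)$ define the *cushions* $a^\pm:=\langle w^\pm,u^\pm\rangle$. The walls of $\mathbf s$ are
$$g(r)+a^+\ \ (g\in\mathcal G_{s^+}),\qquad g(r)+a^-\ \ (g\in\mathcal G_{s^-}),\qquad a^++a^--\frac\alpha2,\qquad a^\pm+\beta.\tag{4.2}$$
Put $h'(\mathbf s):=h(s^+)$. The starting point is $(r^0(s^+),0,\alpha w^-)$ if $q>0$, and $(r^0(s^-),\alpha w^+,0)$ if $q<0$.

On $B'$ we have $|a^\pm|\le\alpha$, and changing one coordinate of $w^\pm$ changes $a^\pm$ by at most $2\alpha/n$. The component $s^+$ is redrawn with probability at most $1/(8n)$. In stationarity its old and new values are then joined by two stationary $Q$-transitions. These facts give (b), and all of (a) except the gap.

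*Step 2: the spectral gap.* Let $f$ be a function of $\mathbf s$ with Dirichlet form $\mathcal E$, and let $f_q$ be its restriction to a given value of the counter. Let $\Pi^\pm$ be the conditional expectation that averages out $s^\pm$, and $\Pi_w^\pm$ the one that averages out $w^\pm$.

An inner edge $\{q,\tilde q\}$ contributes $\|f_q-f_{\tilde q}\|^2/(16nN)$ to $\mathcal E$. The top edge contributes
$$\frac{\|(I-\Pi^-)f_N\|^2+\|(I-\Pi^-)f_{N-1}\|^2+\|\Pi^-(f_N-f_{N-1})\|^2}{16nN},$$
and the bottom edge is symmetric. The Poincaré inequality on the cube gives $\|(I-\Pi_w^\pm)f_{\pm1}\|^2\le CnN\mathcal E$. Summing along the path, we find that
$$\|f_q-f_1\|^2,\qquad\|(I-\Pi^\pm)f_1\|^2,\qquad\|(I-\Pi_w^\pm)f_1\|^2$$
are all at most $CnN^2\mathcal E$.

Since $Q$ is positive semidefinite, $s^+$ and $s^-$ have maximal correlation $1-\gamma$. Hence $\|\Pi^++\Pi^-\|\le2-\gamma$ on mean zero functions of $(s^+,s^-)$. For $\bar f:=\Pi_w^+\Pi_w^-f_1$ this gives
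$$\gamma\operatorname{Var}\bar f\le\|(I-\Pi^+)\bar f\|^2+\|(I-\Pi^-)\bar f\|^2\le CnN^2\mathcal E.$$
Therefore $\gamma'\ge\gamma/(CnN^2)$, which completes (a).

*Step 3: typical trajectories.* At each time we call one of $s^+,s^-$ the *anchor*. Initially it is $s^{\operatorname{sgn}q}$. The role passes to $s^+$ when the counter reaches $N$, and to $s^-$ when it reaches $-N$.

The anchor is never redrawn while it holds the role. The other component is redrawn from $Q(\text{anchor},\cdot)$ whenever the role passes. So the successive anchors form a stationary $Q$-chain. Also, both components $s^\pm$ of any state in $\mathcal N(\mathbf s_k)$ belong to $\mathcal N(\text{anchor})$.

A *phase* is a maximal run of stages with $q\ge2$. Within the first $n^A$ stages, the following events hold w.o.p., as do their mirror images for $q\le-2$.

(T1) The sequence of anchors has the property in (c).

(T2) In any $nN^3$ consecutive stages the counter visits both ends of the path.

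(T3) Let $m:=\ell^3$. Every phase that starts after stage $0$ and reaches $q=N-2$ contains, before it does so, stages $k_1<\dots<k_m$ with
$$\|w^+_{k_1}+\dots+w^+_{k_i}\|_\infty\le m^{5/6}n^{-1/2}\qquad\text{for all }i\le m.$$

Here (T1) is the induction hypothesis. (T2) follows by iterating Markov's inequality, since the hitting times of the counter have mean at most $CnN^2$.

For (T3), Chernoff's bound shows that w.o.p. the counter makes fewer than $N-4$ moves in any $nN$ stages. Also, w.o.p. every coordinate index is chosen for a fresh sign in any $n\ell^2$ stages. Take the $k_i$ at distances $in\ell^2$ from the start of the phase, and condition on everything except the fresh signs. The vectors $w^+_{k_i}$ are then independent and uniform. By Hoeffding's inequality, each coordinate of each partial sum exceeds the bound with probability at most $2e^{-\ell^2/2}$. A union bound gives (T3).

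The rest of the proof is deterministic. Fix such a trajectory, and a $(\Delta',\iota')$-motion $r'=(r,u^+,u^-)$ along it from the prescribed starting point.

*Step 4: projection to level $j$, and (S1).* By (M1) we have $|u^\pm|\le2\alpha$. Hence $v_{s^\pm}(r)\le3\alpha$, and an acting wall $g+a^\pm$ has $g(r)\le3\alpha$. Merge the stages between successive passings of the anchor role. By (T2), $r$ is a $(\Delta,\iota)$-motion along the anchors, and it has the prescribed starting point. Thus (S1), (S2) and (4.1) are available for $r$.

By (4.1) there is $p\in B$ with $|p-r(t)|\le C\alpha$ and $v_{s^+}(p)=0$. By (S2), $g_s(p)\ge-\delta$ for all $s\in\mathcal N(\text{anchor})$. Consider a state in $\mathcal N(\mathbf s_k)$ with vectors $w^\pm$. All its walls are at least $\alpha-\delta\ge\Delta'$ at $(p,\alpha w^+,\alpha w^-)$. This point lies within $C\alpha$ of $r'(t)$, which proves (S1) at level $j+1$.

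*Step 5: the cushion $a^+$ decays during a phase.* Throughout a phase, $s^+$ and $w^-$ are the same for all states in all the sets $\mathcal N(\mathbf s_k)$. By (T2), $\int|e|\le\iota$ over the phase. Put $\hat r:=(r,u^-)$ and consider the fixed convex set
$$D:=\{(p,u)\in B\times U:\ g_{s^+}(p)\ge2\beta,\ \langle w^-,u\rangle\ge\alpha/2+2\beta\}.$$
We claim that, with $C_1$ independent of $c_0$,
$$\operatorname{dist}(\hat r,D)\le C_1\big((a^+)_++\beta\big).\tag{4.3}$$
Indeed, (M1) gives $v_{s^+}(r)\le(a^+)_++\Delta'$, so (4.1) handles the first component. The projection $\bar u$ of $u^-$ on $U$ satisfies $\langle w^-,\bar u\rangle\ge\alpha/2-(a^+)_+-2\Delta'$. If this inner product is below $\alpha/2+2\beta$, move $\bar u$ towards $\alpha w^-$. Along that segment the inner product grows at rate at least $1/8$ per unit length. This proves (4.3). In particular, $\operatorname{dist}(\hat r,D)\le C\alpha$ throughout the phase.

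Let $(p,u)\in D$ with $|p-r(t)|\le\Delta$. By (S2),
$$g_s(p)+\langle w^-,u\rangle\ge\alpha/2-\delta=0.4\alpha\qquad\text{for all }s\in\mathcal N(\text{anchor}).\tag{4.4}$$
We claim that
$$\big\langle\dot r'-e,\ (p,\tilde u,u)-r'\big\rangle\ge0\qquad\text{if }\tilde u=u^+(t)\ \text{ or }\ \tilde u\in\tfrac{c_0}2U.\tag{4.5}$$
By (M2) it suffices to show that every acting function is at least as large at $(p,\tilde u,u)$ as at $r'(t)$.

If $\tilde u\in\frac{c_0}2U$, then $|\langle w^+,\tilde u\rangle|\le\beta/2$. So at $(p,\tilde u,u)$ all faces are nonnegative, and all the relevant walls are at least $\beta/2\ge\Delta'$.

If $\tilde u=u^+(t)$, the functions that involve only $u^+$ are unchanged. By (M1) the current cushion satisfies $a^+\ge-\beta-\Delta'$, and two sign changes alter it by at most $8\alpha/\sqrt n$. Hence $a^+\ge-3\beta/2$ for all states in $\mathcal N(\mathbf s_k)$. The remaining walls are again at least $\beta/2$, and the remaining faces are nonnegative. This proves (4.5).

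We now argue as for Fejér monotone sequences [2, Chapter 5]. Take $\tilde u=u^+(t)$ and let $(p,u)$ be the point of $D$ nearest to $\hat r(t)$. Then (4.5) yields
$$\frac d{dt}\operatorname{dist}(\hat r,D)\le|e|.\tag{4.6}$$

Next fix $(p,u)$ as the point of $D$ nearest to $\hat r$ at the start of the phase. The same choice of $\tilde u$ gives $\frac d{dt}|\hat r-(p,u)|\le|e|$ as long as $|p-r|\le\Delta$. Hence $|\hat r-(p,u)|\le C\alpha$ during the whole phase. Taking now $\tilde u=-\frac\beta{2\sqrt n}\operatorname{sgn}\dot u^+$ in (4.5), we obtain
$$\frac\beta{2\sqrt n}\|\dot u^+\|_1\le-\frac12\frac d{dt}|r'-(p,0,u)|^2+C\alpha|e|.$$
So $n^{-1/2}\int\|\dot u^+\|_1\le C\alpha/c_0$ over the phase.

Suppose that the phase starts after stage $0$ and reaches $q=N-2$. Choose $t_i\in I_{k_i}$ with $k_i$ as in (T3). Summation by parts gives
$$\sum_{i=1}^m\langle w^+_{k_i},u^+(t_i)\rangle\le\frac{m^{5/6}}{\sqrt n}\Big(\|u^+(t_m)\|_1+\int\|\dot u^+\|_1\Big)\le\frac{Cm^{5/6}\alpha}{c_0}.$$
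For large $n$, therefore, $a^+\le\beta$ at one of the times $t_i$. If instead the phase starts at stage $0$, then $a^+=0$ initially. In both cases (4.3) and (4.6) give
$$\operatorname{dist}(\hat r,D)\le2C_1\beta+\iota\le3C_1\beta\qquad\text{whenever }q\ge N-2.\tag{4.7}$$

*Step 6: (S2).* If $|q|\le N-3$, two states of $\mathcal N(\mathbf s_k)$ have the same $s^\pm$ and differ in at most four signs. Their walls then differ by at most $8\alpha/n=\delta'$ on $B'$.

If $q\ge N-2$, the two states may also differ in $s^-$. By (4.4) and (4.7), all their walls of the form $g+a^-$ are at least $0.4\alpha-C_2\beta$ within distance $\Delta'$ of $r'(t)$, where $C_2$ is independent of $c_0$. We fix $c_0<0.4/C_2$. These walls are then positive and do not contribute to $v'$, while the other walls again differ by at most $\delta'$. The case $q\le-N+2$ is symmetric. This completes the induction. □

## 5 Lower Bound Analysis

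We now turn the system into a learning problem. Fix $j\ge2$ with $12/(2j+9)<\varepsilon$. For small $\lambda$ let $n:=\lceil\lambda^{-1/(2j+9)}\rceil$, and take the system of Proposition 1. Let $\mathcal F_s$ list the walls of $s$ together with the faces. Put
$$J:=4|\mathcal F_s|\asymp n,\qquad\Lambda:=n^3,\qquad\zeta:=2\sqrt\lambda,\qquad F:=\frac1{4\sqrt\lambda}.$$

Extend the basis $\mathbf e_1,\dots,\mathbf e_d$ of $\mathbb R^d$ by three orthonormal vectors $\mathbf e_0,\mathbf e_*,\mathbf e_\dagger$. Let $X:=S\times\{1,\dots,J\}$ and $K(x,x'):=\langle\phi(x),\phi(x')\rangle$, with features defined as follows. For a quarter of the indices $i$, the feature $\phi(s,i)$ runs through
$$\phi_g:=\nabla g+\frac{g(0)}\Lambda\mathbf e_0+\frac1F\mathbf e_*,\qquad g\in\mathcal F_s.$$
For the other three quarters it equals $\zeta\mathbf e_*$, $\zeta h(s)\mathbf e_1$ and $\zeta h(s)\mathbf e_\dagger$, respectively.

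Under $\rho$ the state $s$ has law $\pi$, the index $i$ is uniform and independent of $s$, and $y=1$. (Multiplying the feature and the label by a common random sign would give two classes without changing the algorithm.) We identify functions in $\mathcal H_K$ with vectors.

The function $F\mathbf e_*$ takes the values $1,\frac12,0,0$ on the four kinds of inputs. Since $h$ has mean zero and $\zeta=8\lambda F$, the gradient of the regularized error vanishes there. Thus
$$f_\lambda=F\mathbf e_*,\qquad\|\xi\|_K\le\zeta/2+\lambda F=5\lambda F.$$
Also $1\le\kappa\le C$, $\chi\asymp n^{2j+9}$ and $\dim\mathcal H_K\le d+3\le\chi^\varepsilon$.

The Markov sample is defined as follows. At each step the state $s$ makes a $Q$-transition with probability $\vartheta:=1/(\gamma\tau)$, and the index $i$ is drawn afresh. This chain is reversible and has relaxation time $\tau$.

Each feature is parallel or orthogonal to $\mathbf e_\dagger$, so the recursion splits into two autonomous parts. For the part orthogonal to $\mathbf e_\dagger$, write the error as $2Fn^{-7}\Psi$ and let each step take time $\eta/J$. Averaging the update over $i$ gives a globally Lipschitz differential equation. In the region $|\Psi_*|,|\Psi_1|\le n^7/2$ it reads
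$$\dot\Psi=\sum_{g\in\mathcal F_s}\langle\phi_g,\Psi\rangle_-\,\phi_g+\varsigma h\,\mathbf e_1-J\lambda\big(h^2\Psi_1\mathbf e_1+\Psi_*\mathbf e_*+\Psi\big),\tag{5.1}$$
where $h=h(s(t))$ and $\varsigma:=J\lambda n^7\asymp n^{-2j-1}\asymp n\delta^2$.

**Lemma 2.** *Let $n^{2-j}\le\nu\le1$, and let $s(t)$ be the stationary $Q$-chain with transitions at the times of a Poisson process of rate $\nu$. Put $\Gamma:=\Lambda/\varsigma\asymp n^{2j+4}$. If $n$ is large, uniformly in $\nu$, then the solution with $\Psi(0)=\Lambda\mathbf e_0+r^0(s(0))$ satisfies*
$$\mathbb E\big(|\Psi(\Gamma)|-|\Psi(0)|\big)_+\ge\frac1{20}.$$

*Proof.* Take as stages the intervals between the Poisson times. The following hold w.o.p. on $[0,\Gamma]$: the trajectory has the property in Proposition 1(c), each stage lasts at most $\ell^2/\nu$, and each unit interval contains at most $\ell^2$ transitions. We work on this event. Put
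$$r:=\frac\Lambda{\Psi_0}(\Psi_1,\dots,\Psi_d),\qquad\omega:=\operatorname{dist}\big(r,B\cap\{g_s\ge0\}\big).$$
Consider the maximal initial time interval on which
$$\omega\le\ell^3\delta,\qquad|\Psi_*|\le1,\qquad|\Psi_0-\Lambda|\le\Lambda/2.\tag{5.2}$$
We shall improve all three bounds, also across transitions, so that this interval is all of $[0,\Gamma]$.

By (5.1), $\Psi_*\ge0$. Put $b_*:=\Lambda\Psi_*/(F\Psi_0)$, so that $0\le b_*\le Cn^{-7/2}\delta$. Put also $c_g:=(g(r)+b_*)_-$. Then $\langle\phi_g,\Psi\rangle_-=c_g\Psi_0/\Lambda$, and differentiating $r$ gives
$$\dot r=\sum_gc_g\nabla g+e,\qquad|e|\le C\varsigma+C\Lambda^{-2}\sum_gc_g.\tag{5.3}$$
Moreover $c_g>0$ only where $g(r)<0$, and $\sum_gc_g^2\le\sum_gg(r)_-^2\le C\omega^2$.

*The curve $r$ is a $(\Delta,\iota)$-motion.* Since $\ell^3\delta=o(\Delta)$, only the bound on $\int|e|$ needs proof. We argue by induction on the stages.

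At the start of a stage with state $s$, (S1) gives a point of $B$ within $C\Delta$ of $r$ at which $g_s\ge\Delta$. Moving each coordinate inwards by at most $\Delta/n$, we get a point $p$ with $g(p)\ge\Delta/n$ for all $g\in\mathcal F_s$. As long as $|r-p|\le n\Delta$, (5.3) gives
$$\frac d{dt}|r-p|\le-\frac1{2n^2}\sum_gc_g+C\varsigma.$$
The integral of $\varsigma$ over the stage is at most $C\ell^2n^{-j-3}$. Hence $|r-p|\le C\Delta$ throughout the stage, and $\int\sum_gc_g\le Cn^2\Delta$. It follows that
$$\int|e|\le C\ell^2n^{-j-3}+Cn^{-4}\Delta\le\iota.$$

*The bound on $\omega$.* Let $\bar r$ be the point of $B\cap\{g_s\ge0\}$ nearest to $r$. Within a stage,
$$\omega\dot\omega=\langle\dot r,r-\bar r\rangle\le-\sum_gc_g^2+|e|\omega.$$
By (4.1),
$$\omega^2\le C\sum_gg(r)_-^2\le C\Big(\sum_gc_g^2+nb_*^2\Big).$$
Since $|e|\le\delta$ and $nb_*^2\le\delta^2$, we obtain $\dot\omega\le-c\omega$ whenever $\omega\ge C\delta$.

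At a transition to $s'$, (S2) gives $v_{s'}(\bar r)\le\delta$. By (4.1), $\omega$ then jumps by at most $C\delta$. There are at most $\ell^2$ transitions per unit time, so $\omega\le C\ell^2\delta$.

*The other two bounds.* We have $\dot\Psi_*\le CF^{-1}\sum_gc_g\le C\sqrt\lambda\,n\ell^3\delta$. Integrating over $[0,\Gamma]$ gives $\Psi_*\le C\ell^3n^{-1/2}$. By (5.1),
$$\frac12\frac d{dt}|\Psi|^2=\varsigma h\Psi_1+O(\ell^6\delta^2)+O(J\lambda\Lambda^2)=\varsigma\big(h\Psi_1+o(1)\big).\tag{5.4}$$
Hence $|\Psi|^2=\Lambda^2+O(\Lambda)$. The part of $\Psi$ orthogonal to $\mathbf e_0$ is bounded, so $\Psi_0=\Lambda+O(1)$. This establishes (5.2) on $[0,\Gamma]$.

Now $\Psi_1=r_1+o(1)$, and $|r_1-h|\le\frac18+o(1)$ by Proposition 1(b). So (5.4) yields
$$|\Psi(\Gamma)|-|\Psi(0)|\ge\frac1\Gamma\int_0^\Gamma\Big(h^2-\frac{|h|}8\Big)dt-o(1).$$
The time average is bounded, and by stationarity its expectation tends to $\frac1{12}-\frac1{32}>\frac1{20}$. Our event has probability tending to one, so the lemma follows. □

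**Proof of Theorem 3.** We begin with (ii). The function
$$\Theta(f):=V(y_t,f(x_t))+\frac\lambda2\|f\|_K^2$$
is convex and nonnegative. It has a $\mu$-Lipschitz gradient, and $\Theta(0)=\frac12$. Hence
$$\|f_{t+1}\|_K^2\le\|f_t\|_K^2-2\eta\big(\Theta(f_t)-\tfrac12\big)+2\eta^2\mu\,\Theta(f_t)\le\|f_t\|_K^2+\eta.$$
In case (ii) we have $\eta T\le1/(64\lambda)=F^2/4$. So $\|f_{T+1}\|_K\le F/2$, as required.

We turn to (i). Each update is a contraction with factor $1-\eta\lambda$. Running the stationary chain from time $-\infty$ therefore defines a bounded stationary solution $\mathcal R_t^\infty$ of the error recursion, and
$$\mathbb E\|\mathcal R_T\|_K\to E_\infty:=\mathbb E|\mathcal R_0^\infty|.$$
Let $\tilde{\mathcal R}_t$ solve either autonomous part of the recursion with the same samples and any initial value. Its distance from the corresponding part of $\mathcal R_t^\infty$ does not increase. By the triangle inequality, for every $T$,
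$$\mathbb E\big(|\tilde{\mathcal R}_T|-|\tilde{\mathcal R}_0|\big)_+\le2E_\infty.\tag{5.5}$$

Put $\nu:=J\vartheta/\eta$. The hypothesis of (i) gives
$$\nu\le64J\lambda\sqrt\chi/\gamma\le n^{-3/2+o(1)}\le1.$$
We distinguish two cases.

*Case 1: $\nu\ge n^{2-j}$.* Keep $n$ fixed and let $\tau\to\infty$. Then $\eta=J\vartheta/\nu\to0$ uniformly in this case. Start $\tilde{\mathcal R}$ at $2Fn^{-7}\Psi(0)$, with $\Psi(0)$ as in Lemma 2, and run it for $T=\lfloor J\Gamma/\eta\rfloor$ steps.

Given the states, the indices $i$ are independent, and all the update fields are globally Lipschitz. By orthogonality of martingale differences and Gronwall's inequality, $\tilde{\mathcal R}_T$ differs by $O(\sqrt\eta)$ in $L^2$ from the solution of the averaged equation driven by the same states.

Along any sequence with $\tau\to\infty$ on which $\nu$ converges, the transition times converge in law to a Poisson process with the limiting rate. The solution depends continuously on these times. Lemma 2, Fatou's lemma and the compactness of $[n^{2-j},1]$ now show that, for all large $\tau$ and all $\eta$ in this case, the left side of (5.5) is at least $2Fn^{-7}/25$. Hence $E_\infty\ge Fn^{-7}/25$.

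*Case 2: $\nu<n^{2-j}$.* Let $T:=\lfloor n^{2j-2}/(4\eta)\rfloor$. Then
$$\vartheta T\le n^j/4,\qquad\eta T\asymp n^{2j-2},\qquad\lambda\eta T=o(1).$$
By Proposition 1(b), with probability at least $1/4$ the value of $h$ is constant during these $T$ steps and satisfies $|h|\ge1/4$.

Start the $\mathbf e_\dagger$-coordinate at $0$. Its absolute value stays below $\eta T\zeta=o(1/\zeta)$. On the event just described, each sample with feature $\zeta h\mathbf e_\dagger$ therefore moves it by $(1-o(1))\eta\zeta h$. The regularization shrinks these contributions only by a factor $1-o(1)$. On average a quarter of the samples are of this kind. So (5.5) gives
$$E_\infty\ge c\,\eta T\zeta\asymp n^{2j-2}\lambda F\asymp n^{-11}F.$$

In both cases $E_\infty\ge cn^{-11}F\ge\chi^{-\varepsilon}\|f_\lambda\|_K$ for small $\lambda$. This proves (i) and completes the proof of Theorem 3. □

## References

[1] K. Ball, Markov chains, Riesz transforms and Lipschitz maps, Geom. Funct. Anal. **2** (1992), 137–172.

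[2] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[3] M. Even, Stochastic gradient descent under Markovian sampling schemes, Proc. ICML, PMLR **202**, 2023; arXiv:2302.14428.

[4] B. Hu and U. A. Syed, Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory, Proc. NeurIPS, 2019.

[5] D. Huo, Y. Chen and Q. Xie, Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes, Proc. ACM SIGMETRICS, 2023.

[6] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations **26** (1977), 347–374.

[7] D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli, Least squares regression with Markovian data: fundamental limits and algorithms, Proc. NeurIPS, 2020.

[8] D. Needell, N. Srebro and R. Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, Math. Program. **155** (2016), 549–573.

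[9] P. Reimann, Brownian motors: noisy transport far from equilibrium, Phys. Rep. **361** (2002), 57–265.

[10] S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control **13** (1975), 271–273.

[11] S. Smale and Y. Yao, Online learning algorithms, Found. Comput. Math. **6** (2006), 145–170.

[12] S. Smale and D. X. Zhou, Online learning with Markov sampling, Anal. Appl. **7** (2009), 87–113.

[13] R. Srikant and L. Ying, Finite-time error bounds for linear stochastic approximation and TD learning, Proc. COLT, 2019.

[14] Y. Ying, Convergence analysis of online algorithms, Adv. Comput. Math. **27** (2007), 273–291.
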